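# Sharp Network-Independent Bounds on the Peak Broadcast Rate of Static Event-Triggered Consensus

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many broadcasts the standard static event-triggered principles can demand from one agent in a network of single integrators with a fixed weighted topology. Let the in-degrees be at most one, let the threshold have a floor $\eta>0$, and let the states stay in an interval of length $\Lambda\eta$. Over networks of all sizes, the worst-case number of broadcasts in a unit of time is $\Theta(\Lambda)$ for a constant threshold and for the two usual thresholds built from the neighbours' true states. It is $\Theta(\sqrt\Lambda)$ for the threshold built from the sum of the broadcast disagreements, and only $\Theta(\ln\Lambda/\ln\ln\Lambda)$ for the one built from the sum of their squares. The upper bounds hold on every directed graph, and weighted undirected graphs attain these orders. The last bound comes from a contraction law: a broadcast that quickly follows another by the same agent is smaller by a factor proportional to the time between them. While the other agents follow the last principle, no deterministic causal strategy that keeps the same error inequality has a smaller worst-case order on directed graphs. Without a floor, this principle can demand exponentially many broadcasts in the number of agents.

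## 1. Introduction

Event-triggered control replaces periodic sampling by a test on the sampling error (Tabuada, 2007). In consensus problems, an agent broadcasts its state when the distance from its last broadcast value reaches a threshold. The usual thresholds depend on time alone (Seyboth et al., 2013), on the neighbours' true states (Dimarogonas et al., 2012), or on their last broadcasts (Garcia et al., 2013; Nowzari and Cortés, 2016). Yi, Lu and Chen (2014) gave one principle of each kind for unbalanced directed graphs, none of which uses a global parameter. They compared the resulting numbers of broadcasts by simulation.

These designs exist to save communication, but little has been proved about how much they use. The survey of Nowzari et al. (2019) names guarantees on communication rates, and ways of comparing different triggers, as missing from the theory. Meister et al. (2023) compare event- and time-triggering for noise-driven agents with impulsive inputs, which is a different setting.

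The work closest to ours limits the number of events in one of three ways. The first keeps the threshold above a floor $\eta$ (Seyboth et al., 2013; Borgers and Heemels, 2014; Kia et al., 2015; Scheres et al., 2024). Dividing the largest speed by $\eta$ then bounds the rate by a multiple of $1/\eta$. For an exponentially decaying floor, this bound grows exponentially in time.

The second forces an agent to rebroadcast if a message arrives soon after its own broadcast (Nowzari and Cortés, 2016). Yi et al. (2014, Theorem 3) obtain in this way a bound proportional to the number of agents. The third replaces the static test by an internal variable. Berneburg and Nowzari (2021) obtain a minimum inter-event time on balanced graphs in this way, but they no longer enforce the pointwise error inequality of the static principles.

This paper finds the exact order of the peak broadcast rate of the static principles with a floor. With $\Lambda$ the ratio of the range of the states to the floor, the results are as follows.

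| | Threshold above the floor | Form introduced in | Peak rate |
|---|---|---|---|
| P1 | none | Seyboth et al. (2013); cf. Yi et al. (2014, Thm. 2) | $\Theta(\Lambda)$ |
| P2 | mean of true disagreements | Dimarogonas et al. (2012) | $\Theta(\Lambda)$ |
| P3 | root mean square of true disagreements | Yi et al. (2014, Thm. 1) | $\Theta(\Lambda)$ |
| P4 | mean of broadcast disagreements | Garcia et al. (2013) | $\Theta(\sqrt\Lambda)$ |
| P5 | root mean square of broadcast disagreements | Nowzari and Cortés (2016); Yi et al. (2014, Thm. 3) | $\Theta\big(\frac{\ln\Lambda}{\ln\ln\Lambda}\big)$ |

Our contributions are threefold. (i) We prove a contraction law for every trigger whose threshold is at least that of P5, including mixed and dynamic ones. It replaces the bound of order $\Lambda$ by a sublogarithmic one, with constants independent of the size and shape of the network. (ii) We prove that this order is the unavoidable cost of keeping the error inequality of P5, for any deterministic causal strategy of one agent among agents that follow P5. (iii) We prove matching bounds for the other four principles, which shows that P5 is exponentially better in the worst case. The lower bounds concern the worst time window on specially weighted graphs, not long-run averages.

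Throughout, $\|\cdot\|$ is the Euclidean norm. We write $\psi(\Lambda)$ for the largest integer $n\ge1$ with $(2n)^n\le\Lambda$, and put $\psi(\Lambda)=0$ if there is none. Thus $\psi(\Lambda)\sim\ln\Lambda/\ln\ln\Lambda$ as $\Lambda\to\infty$.

## 2. Preliminaries and problem formulation

Let $\mathcal G$ be a directed graph on $m$ agents, with weight $a_{ij}>0$ if $j\ne i$ is an in-neighbour of $i$ and $a_{ij}=0$ otherwise. Put $d_i=\sum_ja_{ij}$, $d=\max_id_i$ and $L=[a_{ij}]-\mathrm{diag}(d_i)$. The system is

$$\dot x_i=u_i=\sum_ja_{ij}(\hat x_j-\hat x_i),\qquad \hat x(0)=x(0),\tag{1}$$

where $\hat x_i$ is the value last broadcast by agent $i$. Its error is $e_i=\hat x_i-x_i$. A broadcast sets $\hat x_i$ to $x_i$, and its *size* is the value of $|e_i|$ just before it. The initialization is not counted as a broadcast.

Let $p_{ij}=a_{ij}/d_i$, with $p_{ij}=0$ if $d_i=0$, and define

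$$r_i(y)=\Big|\sum_jp_{ij}(y_j-y_i)\Big|,\qquad s_i(y)=\Big(\sum_jp_{ij}|y_j-y_i|^2\Big)^{1/2}.$$

By the Cauchy–Schwarz inequality,

$$r_i\le s_i,\qquad |u_i|=d_ir_i(\hat x)\le d_is_i(\hat x).\tag{2}$$

Fix $c\in(0,1)$ and a floor $\eta\ge0$. Agent $i$ is *enabled* when $e_i\neq0$ and $|e_i|\ge\max\{\eta,h_i\}$, where $h_i$ is

$$\text{P1: }0,\qquad \text{P2: }c\,r_i(x),\qquad \text{P3: }c\,s_i(x),\qquad \text{P4: }c\,r_i(\hat x),\qquad \text{P5: }c\,s_i(\hat x).$$

The parameter $\gamma$ of Yi et al. (2014) corresponds to $c=\sqrt\gamma/2$. Principle P5 is the first part of their third rule, without the forced rebroadcast. P2 and P4 were proposed for undirected graphs, with degree-dependent constants in place of $c$.

Whenever some agents are enabled, they all broadcast. We call this a *step*. A step may enable other agents, which then broadcast in a further step at the same instant. No agent broadcasts twice at one instant, since its error is zero after a broadcast. Our upper bounds also hold if enabled agents are served in any other order.

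Let $R(t)$ be the length of the smallest interval that contains all states up to time $t$. This interval contains all broadcast values as well. Hence $|u_i(t)|\le dR(t)$, and Grönwall's inequality gives

$$R(t)\le R(0)e^{2dt}.\tag{3}$$

In particular, a positive floor excludes Zeno behaviour.

The *peak rate* $\mathcal N_k(\Lambda)$ of principle P$k$ is the largest number of broadcasts that one agent can make in an interval $[T,T+1]$. The maximum is over all $m$, all graphs with $d\le1$, all initial states, and all $\eta>0$ and $T\ge0$ with $R(T+1)\le\Lambda\eta$. The condition $d\le1$ only fixes the unit of time. The problem is to find the growth of $\mathcal N_k(\Lambda)$ as $\Lambda\to\infty$.

## 3. Upper bounds for event-triggered principles

We begin with a statement that covers more than P5. Given $c_i\in(0,1]$ and $\eta_i\ge0$, put $\theta_i(y)=\max\{\eta_i,c_is_i(y)\}$. Consider absolutely continuous states and any sequence of steps such that, for some $\beta>0$ and all $i$:

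- **(H1)** $|\dot x_i|\le\beta\,\theta_i(\hat x)$ almost everywhere;
- **(H2)** agent $i$ broadcasts only when $|e_i|\ge\theta_i(\hat x)$.

By (2), system (1) satisfies (H1) with $\beta=\max_id_i/c_i$. Condition (H2) never obliges an agent to broadcast.

**Theorem 1.** *Suppose that (H1) and (H2) hold.*

*(i) If two consecutive broadcasts of an agent have sizes $J$ and $J'$ and are a time $\Delta\le1/(6\beta)$ apart, then*

$$J'\le3\beta\Delta\,J.\tag{4}$$

*(ii) If the broadcasts of an agent in an interval of length $1/(6\beta)$ have sizes in $[\eta,R]$, where $\eta>0$, then there are at most $1+\psi(R/\eta)$ of them.*

**Proof.** (i) Number the steps, and let $y(l)$ be the vector $\hat x$ just before step $l$. Let the two broadcasts be made by agent $i$ at steps $k<k'$. We use strong induction on $k'$, for all agents at once.

We first show that every $j\ne i$ satisfies

$$|y_j(l)-y_j(k')|\le|y_j(k)-y_j(k')|\qquad(k\le l\le k').\tag{5}$$

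This is clear if $j$ is silent at steps $k,\dots,k'-1$. Otherwise, let $v_1,\dots,v_n$ be the increments of $\hat x_j$ at these steps. The time gaps $\Delta_1,\dots,\Delta_{n-1}$ between them sum to at most $\Delta$. These broadcasts precede step $k'$, so the induction hypothesis gives $|v_{q+1}|\le3\beta\Delta_q|v_q|$. In particular $|v_q|\le|v_1|$ for all $q$, and

$$\sum_{q\ge2}|v_q|\le3\beta\Delta|v_1|\le\tfrac12|v_1|.$$

Therefore $|y_j(k)-y_j(k')|\ge\frac12|v_1|$. Each $y_j(l)$ either equals $y_j(k)$ or lies within $\frac12|v_1|$ of $y_j(k')$. This proves (5).

Let $b$ be the value broadcast by $i$ at step $k$. Put $z_j(l)=y_j(l)-b$ and $\|z\|_i=(\sum_jp_{ij}|z_j|^2)^{1/2}$. For $k<l\le k'$ we have $y_i(l)=b$, so $\|z(l)\|_i=s_i(y(l))$. Also $\|z(k)\|_i\le s_i(y(k))+J$. Applying (H2) at steps $k$ and $k'$ gives

$$c_i\|z(k)\|_i\le2J,\qquad c_i\|z(k')\|_i\le J',\qquad \eta_i\le J'.$$

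By (5),

$$\|z(l)\|_i\le\|z(k')\|_i+\|z(k)-z(k')\|_i\le\|z(k)\|_i+2\|z(k')\|_i .$$

Thus $\theta_i(\hat x)\le2J+2J'$ at all times between the two broadcasts. Since $J'$ is the displacement of $x_i$ over this period, (H1) gives $J'\le2\beta\Delta(J+J')$. As $2\beta\Delta\le1/3$, inequality (4) follows.

(ii) Let the sizes be $J_0,\dots,J_n$ with $n\ge1$, and let the gaps be $\Delta_1,\dots,\Delta_n$. Then $\sum_q3\beta\Delta_q\le1/2$. By (4) and the inequality of arithmetic and geometric means,

$$\eta\le J_n\le J_0\prod_{q=1}^n3\beta\Delta_q\le R\,(2n)^{-n}.$$

Hence $n\le\psi(R/\eta)$. ∎

**Remark 1.** To make two comparable broadcasts in quick succession, an agent needs its threshold to rise and then fall. The terms of a sum of squares cannot cancel, so some in-neighbour must move away and come back. That neighbour has then made two comparable broadcasts within the same interval, and there can be no first occurrence. The argument fails for P4, where one neighbour can cancel another.

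**Remark 2.** The proof uses only (H1), (H2) and the triangle inequality. It therefore covers states in any normed space, saturated inputs, and additive disturbances bounded by $\beta_0\eta_i$ (add $\beta_0$ to $\beta$). It also covers arbitrary constant link delays, with $u_i$ and $\theta_i$ evaluated on the values received. Indeed, the messages that $i$ receives from $j$ between its two broadcasts are consecutive earlier broadcasts of $j$ with the same gaps, so (5) still holds.

We now bound all five peak rates.

**Theorem 2.** *For all $\Lambda\ge1$,*

$$\mathcal N_1,\ \mathcal N_2,\ \mathcal N_3\le1+\Lambda,\qquad \mathcal N_4\le1+\frac2c+\sqrt{8\Lambda},\qquad \mathcal N_5\le\Big\lceil\frac6c\Big\rceil\big(1+\psi(\Lambda)\big).$$

**Proof.** Write $R=R(T+1)$. Speeds are at most $R$, and sizes lie in $[\eta,R]$. This gives the first bound, which is the classical one. The last bound is Theorem 1(ii) with $\beta=1/c$.

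Consider P4. In $[T,T+1]$, the first broadcast of an agent has size at most $R$, and the sizes of its later ones sum to at most $R$. Hence the total variation of $u_i$ over the steps in this interval is at most $4R$.

At most $2/c$ gaps between broadcasts of $i$ exceed $c/2$. Take a gap $\Delta_q\le c/2$ that ends in a broadcast of size $J$. Let $v_q$ be the variation of $u_i$ over the steps strictly between the two broadcasts. Just before the second one, $|u_i|\le J/c$. So $J\le\Delta_q(J/c+v_q)$, which gives $\eta\le J\le2\Delta_qv_q$. If there are $n$ such gaps, then

$$n\sqrt\eta\le\sum_q\sqrt{2\Delta_qv_q}\le\Big(2\sum_q\Delta_q\sum_qv_q\Big)^{1/2}\le\sqrt{8R}.\qquad∎$$

A constant floor gives only approximate consensus. The next result lets each agent reduce its floor at a rate of its own choice.

**Theorem 3.** *Consider system (1) with $c_i\in(0,\frac12)$ and $\delta_i(t)=\phi_ie^{-\alpha_it}$, where $\phi_i>0$ and $\alpha_i\ge0$. Let $\beta=\max_id_i/c_i$. Suppose that each agent broadcasts only when*

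$$|e_i|\ge\max\{\delta_i(t),\,c_is_i(\hat x)\}.\tag{6}$$

*(i) On every directed graph, the number of broadcasts of agent $i$ in $[0,T]$ is at most*

$$\lceil6\beta T\rceil\Big(1+\psi\big(R(0)e^{(2d+\alpha_i)T}/\phi_i\big)\Big)=O(T^2/\ln T).$$

*(ii) Suppose also that $\mathcal G$ has a spanning tree and that agents broadcast whenever (6) holds. Let $\bar x=\xi^\top x(0)$, where $\xi^\top L=0$ and $\sum_i\xi_i=1$. If all $\alpha_i>0$, then every $x_i$ converges to $\bar x$ exponentially. If all $\delta_i\equiv\eta$, then $\limsup_t|x_i(t)-\bar x|\le C\eta$, where $C$ depends only on $\mathcal G$ and the $c_i$.*

**Proof.** (i) By (3) and (6), the sizes lie in $[\phi_ie^{-\alpha_iT},R(0)e^{2dT}]$. Apply Theorem 1(ii) with all $\eta_j=0$.

(ii) We adapt the Lyapunov calculation of Yi et al. (2014). Translate the states so that $\bar x=0$. Then $\xi^\top x\equiv0$. Let $\delta=\max_i\delta_i$, $s_i=s_i(\hat x)$ and $\nu=\frac12-\max_ic_i$. Below, $C$ denotes positive constants that depend only on $\mathcal G$ and the $c_i$. Between steps $|e_i|\le c_is_i+\delta$, so (2) and Young's inequality give

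$$\frac{d}{dt}x_i^2=\sum_jL_{ij}\hat x_j^2-d_is_i^2-2e_iu_i\le\sum_jL_{ij}\hat x_j^2-\nu d_is_i^2+\frac{d_i}{\nu}\delta^2.\tag{7}$$

Let $\mathcal R$ be the root component, which is the support of $\xi$, and let $D$ be the diameter of $\{\hat x_i:i\in\mathcal R\}$. Strong connectivity gives $D^2\le C\sum_{\mathcal R}\xi_id_is_i^2$. Since $|\xi^\top\hat x|=|\xi^\top e|\le D+\delta$, we have $|\hat x_i|\le2D+\delta$ on $\mathcal R$. Thus (7) yields

$$\frac d{dt}\sum_{\mathcal R}\xi_ix_i^2\le-\frac1C\sum_{\mathcal R}\hat x_i^2+C\delta^2 .$$

On the remaining set $\mathcal F$, the block $-L_{\mathcal{FF}}$ is a nonsingular M-matrix. So there is a positive vector $\omega$ with $\omega^\top L_{\mathcal{FF}}=-\mathbf 1^\top$, and (7) yields

$$\frac d{dt}\sum_{\mathcal F}\omega_ix_i^2\le-\sum_{\mathcal F}\hat x_i^2+C\sum_{\mathcal R}\hat x_i^2+C\delta^2 .$$

For a large constant $\mu$, the function $V=\mu\sum_{\mathcal R}\xi_ix_i^2+\sum_{\mathcal F}\omega_ix_i^2$ therefore satisfies $\dot V\le-\|\hat x\|^2+C\delta^2$. Finally $\|x\|\le C(\|\hat x\|+\delta)$, so $\dot V\le-V/C+C\delta^2$. Both claims follow. ∎

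**Remark 3.** Counting by the floor alone, as in Yi et al. (2014, Theorem 2), gives a bound of order $Te^{\alpha_iT}$ in place of (i). Part (i) also applies to dynamic triggers that fire only when $e_i^2\ge c_i^2s_i(\hat x)^2+\chi_i$, where $\chi_i>0$ decays at most exponentially. The broadcast-based law of Yi et al. (2019) has this form when its static coefficients are positive.

## 4. Lower bounds and optimality

In this section, $K$ denotes constants that depend only on $c$. The networks we construct first are acyclic and have a spanning tree whose root stays at $0$. Their bursts end by time $9$, so by (3) it suffices to bound $R(0)$.

**Lemma 1.** *Consider any of P2–P5. Let $t^*\ge2$, $V\ne V'$ and $|V'-V|\ge\eta$. There is a chain root → holder → switch with weights below $\frac12$ and initial states of modulus at most $K(|V|+|V'|)$ that behaves as follows on $[0,t^*+1]$. The holder is silent. The switch broadcasts only at $t^*$, where its broadcast value changes from $V$ to $V'$. Its speed is at most $|V'-V|/t^*$.*

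**Proof.** Give the holder the initial state $H$ and a small weight $\varepsilon$. It is then silent and has state $H(1-\varepsilon t)$. Define $H$ by

$$H=V+\frac{V'-V}c\quad\text{(P4, P5)},\qquad H(1-\varepsilon t^*)=V'+\frac{V'-V}c\quad\text{(P2, P3)}.$$

For small $\varepsilon$, the point $V'$ lies strictly between $V$ and $H$. Start the switch at $V$ with weight $(V'-V)/((H-V)t^*)$, so that it reaches $V'$ at time $t^*$. Its error grows linearly in modulus, its threshold does not increase, and the two meet at $t^*$. After the broadcast it moves more slowly. For $\varepsilon=\eta=0$, its next broadcast would be at $2t^*>t^*+1$. A floor can only delay that broadcast, and for small $\varepsilon$ it remains later than $t^*+1$. ∎

Switches can be combined to produce a prescribed input. Let $w$ be a step function on $[0,T+1]$, with $T\ge2$. Suppose that its jumps $w_q$ occur at times $t_q\in[T,T+1]$ and that $v=\sum_q|w_q|\ge\eta$. Let switch $q$ go from $w(0)$ to $w(0)+v\,\mathrm{sgn}\,w_q$ at time $t_q$, and give it the relative weight $|w_q|/v$. The weighted mean of the broadcast values is then $w$. We call these switches a *bank* for $w$.

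A *strategy* for agent 1 is any deterministic causal way of choosing its broadcast times from its own weights, its own past states and the broadcasts it has received. It may use clocks and memory. Call it *safe* if, after the steps at each instant,

$$|e_1|\le\max\Big\{\eta,\ c\max_{j:\,a_{1j}>0}|\hat x_j-\hat x_1|\Big\}.\tag{8}$$

Every strategy that keeps the error inequality of P5 is safe.

**Theorem 4.** *Let $N\ge2$, $\rho=(1-c)/(25N^2)$ and $0\le\eta\le\rho^N$. For every safe strategy of agent 1, there is a network with a spanning tree, $d\le1$ and $R(0)\le K$, in which the other agents follow P5 and agent 1 broadcasts at least $N-1$ times in some interval $[T,T+1]$ with $T\le8$.*

**Proof.** Agent 1 listens to $N$ switches, each with weight $1/(8N)$. Switch $k$ goes from $\rho^{k-1}$ to $0$ at a time $t_k$. Put

$$b_0=\frac1N,\qquad b_k=\frac{\rho^k}{8N^2}\quad(k\ge1),\qquad x_1(0)=-b_0 .$$

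We choose the times recursively. Given $t_1,\dots,t_{k-1}$, run the strategy with the remaining switches at their initial values, and let $t_k$ be the time at which $x_1$ reaches $-b_k$. By causality, letting switch $k$ fire at $t_k$ does not alter $x_1$ up to that time.

Before $t_k$ we have $\hat x_1<0$, so $u_1\ge\rho^{k-1}/(8N)$ whatever the strategy does. Hence $x_1$ increases, each $t_k$ exists, and $t_1\le8$. For $k\ge2$,

$$t_k-t_{k-1}\le8Nb_{k-1}/\rho^{k-1}=1/N .$$

Before $t_1$ we have $u_1\le3/(8N)$, while $b_0-b_1\ge3/(4N)$. So $t_1\ge2$. All $t_k$ thus lie in $[t_1,t_1+1]$, and Lemma 1 realizes the switches on $[0,t_1+1]$.

After the steps at $t_k$, the in-neighbours' broadcast values lie in $[0,\rho^k]$. Then (8) gives $|\hat x_1|-b_k\le\eta+c(\rho^k+|\hat x_1|)$, and so

$$|\hat x_1|\le\frac{3\rho^k}{1-c}<b_{k-1}.\tag{9}$$

For $k\ge2$ we have $|x_1|\ge b_{k-1}$ up to time $t_{k-1}$. Agent 1 has therefore broadcast in each interval $(t_{k-1},t_k]$, $k=2,\dots,N$. ∎

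With $\eta=\rho^N$ we have $\ln\Lambda=O(N\ln N)$. Hence every safe strategy has a peak rate of order at least $\ln\Lambda/\ln\ln\Lambda$, and by Theorem 2 the memoryless principle P5 attains this order.

**Remark 4.** The forced rebroadcast of Nowzari and Cortés (2016) and Yi et al. (2014) destroys this independence of the network. Take $\eta=c$. Let agent 1 start at $0$ and listen, with total weight $c/2$, to $n$ switches that go from $1$ to $2$. It first broadcasts at time $2$. If the switches fire at distinct times just after $2$, each forces one more broadcast. This gives $n+1$ broadcasts with $m=2n+2$ agents and bounded $\Lambda$.

We turn to the other four principles.

**Theorem 5.** *For large $\Lambda$, we have $\mathcal N_4(\Lambda)\ge\sqrt\Lambda/K$, and $\mathcal N_k(\Lambda)\ge\Lambda/K$ for $k=1,2,3$.*

**Proof.** *Principle P4.* Let $n$ be so large that $\tau=1/(2n)<\min\{c,\frac12\}$, and put $\eta=1/(10n^2)$ and $A=2\eta/\tau$. Agent 1 starts at $0$ and listens with total weight $1$ to a bank for a function $w$. Then $u_1=w-\hat x_1$ and $h_1=c|w-\hat x_1|$.

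Let $w=0$ before time $2$. Divide $[2,3)$ into $n$ periods, each consisting of a pulse and a rest of length $\tau$. If $\hat x_1=b$ at the start of a period, let $w=b+A$ during its pulse and $w=b$ during its rest.

Suppose that a period starts with $x_1-\hat x_1\in[-2\eta\tau,0]$, as the first one does. During the pulse $|e_1|\le2\eta<cA$, so agent 1 is silent. At the end of the pulse $x_1-\hat x_1=J\in(\eta,2\eta]$. The threshold then drops to $\eta$, and agent 1 broadcasts. During the rest $u_1=-J$ and $|e_1|\le2\eta\tau<\eta$, so the next period starts in the same way.

There are thus $n$ broadcasts. The variation of $w$ is at least $\eta$ and at most $n(2A+2\eta)\le1$. Hence $R(0)\le K$ and $\Lambda\le Kn^2$.

*Principles P1–P3.* Let $\eta\le1$. Agent 2 starts at $1$ and listens, with weight $1/16$, to a silent agent 1 with $\hat x_1=0$. On $[0,8]$, the state $x_2$ decreases within $[\frac12,1]$ at a speed between $1/32$ and $1/16$. In a unit interval on which its threshold equals $\eta$, agent 2 therefore broadcasts at least $1/(32\eta)-1$ times. For P1, take agent 1 to be the root, and the claim follows.

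For P2 and P3 we have $h_2=c|x_1-x_2|$. Prescribe $x_1(t)=t/4$ until the first time $T$ at which $x_1=x_2$, and prescribe $x_1=x_2$ on $[T,T+1]$. Then $T\in[2,4]$, and $h_2$ is nonincreasing and vanishes on $[T,T+1]$. The function $g=\dot x_1$ has finitely many jumps. They all lie in $[T,T+1]$, and their total size is between $1/4$ and $3/8$.

It remains to realize this $x_1$ by a silent agent. Let agent 1 give total weight $1/4$ to a bank for $4g$. Let it also give weight $1/4$ to a switch that goes from $0$ to $8M$ at time $8$, where $M=2+1/c$. While agent 1 is silent, $u_1=g$ and $|e_1|\le t/4$. The last switch has true state $Mt$. The switches of the bank start at $1$ and move at speed at most $3/4$. Hence, on $[0,T+1]$,

$$c\,s_1(x)\ge c\,r_1(x)\ge c\Big(\frac{Mt}2+\frac12-\frac{3t}8-\frac t4\Big)\ge\frac{c+t}2>|e_1| .$$

So agent 1 is indeed silent. Since $R(0)\le K$, we have $\Lambda\le K/\eta$. ∎

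The following theorem collects these results and shows that directed links are not needed for the lower bounds.

**Theorem 6.** *For each fixed $c\in(0,1)$, as $\Lambda\to\infty$,*

$$\mathcal N_1,\ \mathcal N_2,\ \mathcal N_3=\Theta(\Lambda),\qquad \mathcal N_4=\Theta(\sqrt\Lambda),\qquad \mathcal N_5=\Theta\Big(\frac{\ln\Lambda}{\ln\ln\Lambda}\Big).$$

*The same orders hold if the peak rates are taken over connected weighted undirected graphs only.*

**Proof.** The first statement follows from Theorems 2, 4 and 5, since each $\mathcal N_k$ is nondecreasing.

For the second, fix one of the acyclic networks above, with $\eta>0$. Choose integers $\ell_i\ge0$ such that $\ell_j>\ell_i$ whenever $a_{ij}>0$. For a large integer $B$, replace agent $i$ by $B^{\ell_i}$ copies with the same initial state. Whenever $a_{ij}>0$, join each copy of $i$ to each copy of $j$ by an undirected edge of weight $a_{ij}B^{-\ell_j}$. The new graph is connected.

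By symmetry, copies evolve identically. They follow the original network with added reverse links of weight $a_{ij}B^{\ell_i-\ell_j}\le1/B$. Every agent that gains links had in-degree below $1$, so $d\le1$ still holds for large $B$. On bounded time intervals, the added links change velocities by $O(1/B)$. They change the thresholds of non-root agents by $O(B^{-1/2})$. The root moves by less than $\eta$ and stays silent.

We check that the constructions survive this perturbation. Put $f_i=|e_i|-\max\{\eta,h_i\}$. Up to the end of the burst, each broadcast is of one of two kinds:

- $f_i$ increases through zero with positive slope. This holds for the switches and for agent 2 in Theorem 5.
- $f_i$ jumps from a strictly negative to a strictly positive value when a single in-neighbour broadcasts. This holds for agent 1 under P4. It also holds for agent 1 under P5 in Theorem 4 if $N>c^{-2}$. Indeed, by induction $\hat x_1=-b_{k-1}$ in the period that ends at $t_k$, and there $|e_1|<\rho^{k-1}/N<c\rho^{k-1}/\sqrt N\le h_1$. By (9), this value of $\hat x_1$ violates (8) once switch $k$ fires.

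Away from these broadcasts, $f_i$ is bounded above by a negative constant. Moreover, the in-neighbours of any one agent broadcast at distinct times. By induction over the finitely many broadcasts, each persists for large $B$, with its time and value converging as $B\to\infty$. At most the first and last broadcasts of the burst leave the unit interval, which does not affect the orders. ∎

## 5. Examples

First take $\gamma=0.9$, the value simulated by Yi et al. (2014), so that $c\approx0.474$. Theorem 2 gives the following bounds on the broadcasts of one agent in a time $1/d$, on any graph.

| $\Lambda$ | P1–P3 | P4 | P5 |
|---|---|---|---|
| $10^6$ | $10^6+1$ | $2833$ | $78$ |
| $10^{12}$ | $10^{12}+1$ | $2.83\times10^6$ | $130$ |

The second example shows that the floor matters even in small sparse networks.

**Property 1.** *For every $c\in(0,1)$ and $n\ge1$, there is a network of $m=15n+2$ agents in which P5 with $\eta=0$ makes one agent broadcast $2^n-1$ times in $(2,3)$. The network has a spanning tree and $d\le1$, and each agent has at most four in-neighbours.*

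**Proof.** We first work on $[0,1)$ and allow nonzero initial errors. Call an agent a $(\Delta,\rho)$-*staircase* if, for some $A>0$, its broadcast value is $A\rho^k$ on $[k\Delta,(k+1)\Delta)$ for $0\le k<1/\Delta$.

Let $Y$ be such an agent with $\rho=\sigma^2$ and $0<\sigma\le\kappa\Delta$, where $\kappa$ is small and depends only on $c$. We add three agents $F,G,Z$ so that $Z$ is a $(\Delta/2,\sigma)$-staircase. By homogeneity we may take $A=1$. Define $W>0$ by

$$W(1-\rho)=c\sqrt{\tfrac12(1+W)^2+\tfrac12W^2}.$$

As $\sigma\to0$, $W$ tends to a finite positive limit.

Agent $F$ listens to $Y$ and to the root with weight $d_F/2$ each, where

$$d_F\Delta\Big(\frac{1+\rho}4+W\rho\Big)=W\rho(1-\rho).$$

Suppose that it broadcasts $-W\rho^k$ at time $(k-\frac12)\Delta$. Its state then increases by exactly $W\rho^k(1-\rho)$ in time $\Delta$. Its threshold equals this amount in the second half of the period and is larger in the first half. So it next broadcasts $-W\rho^{k+1}$, at time $(k+\frac12)\Delta$. We start $F$ in the middle of the period $k=0$, as if $Y$ had held the value $\rho^{-1}$ before time $0$.

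Agent $G$ listens to $Y$ and to the root with weight $d_G/2$ each, where $d_G\Delta(\frac12+\sigma W)=\sigma W(1-\rho)$. For small $\kappa$, both $d_F$ and $d_G$ are less than $c$. Start $G$ at $-\sigma W$ with zero error. By (2), it is silent while $Y$ is. When $Y$ broadcasts, the error of $G$ has modulus $\sigma W(1-\rho)$, and its threshold is at most $c\sigma(\sigma+W)$, which is smaller. So $G$ broadcasts $-\sigma W\rho$, and the pattern repeats scaled by $\rho$.

On $[l\Delta/2,(l+1)\Delta/2)$, agents $F$ and $G$ therefore hold $-W\sigma^l$ and $-W\sigma^{l+1}$ in some order. Agent $Z$ listens to $F$, $G$ and the root with weight $c/3$ each. It starts with zero error at the value $A'$ defined by

$$A'(1-\sigma)=\frac{c\Delta}2\Big(\frac{W(1+\sigma)}3+A'\Big),$$

so that $A'\ge c\Delta W/6$. By (2), it is silent before time $\Delta/2$. At that time its error is $A'(1-\sigma)$, and its threshold drops to at most $c(A'+W\sigma)$. This is smaller than the error for small $\kappa$, because $cW\sigma\le6\kappa A'$. So $Z$ broadcasts $A'\sigma$, and the pattern repeats scaled by $\sigma$. Thus $Z$ is a $(\Delta/2,\sigma)$-staircase.

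A silent holder with value $1$ is a $(1,\rho)$-staircase for every $\rho$. Take $\rho=(\kappa2^{-n})^{2^n}$ and apply the construction $n$ times. The last agent is a $(2^{-n},\kappa2^{-n})$-staircase and broadcasts $2^n-1$ times.

Finally, we shift this behaviour to $[2,3)$ and produce it from zero initial errors. Start each of the $3n$ added agents at its prescribed broadcast value. Replace its link from the root by two links of half the weight, from switches that go from $V_i\pm M_i$ to $0$ at time $2$. Choose $V_i$ so that the constant velocity on $[0,2)$ brings $x_i$ to its prescribed state. Choose $M_i>|V_i|$ so large that the agent is silent meanwhile. On $[2,3)$ the two switches act exactly as the root did. The number of agents is $2+3n+12n$. ∎

## 6. Conclusion

We determined the order of the peak broadcast rate of five static event-triggered principles with a floor, for single integrators on fixed weighted graphs of any size. The root mean square of the broadcast disagreements gives the order $\ln\Lambda/\ln\ln\Lambda$, while the other four thresholds give a power of $\Lambda$. The reason is the contraction law (4), which also holds with constant delays, with disturbances proportional to the floor, and for larger mixed or dynamic thresholds. Among agents that follow this principle on a directed graph, no deterministic causal strategy that keeps its error inequality has a smaller worst-case order. We have not determined the long-run average rates, or whether randomized strategies can do better.

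## References

Berneburg, J., and Nowzari, C. (2021). Robust dynamic event-triggered coordination with a designable minimum inter-event time. *IEEE Trans. Automat. Control*, 66(8). arXiv:1903.04734.

Borgers, D. P., and Heemels, W. P. M. H. (2014). Event-separation properties of event-triggered control systems. *IEEE Trans. Automat. Control*, 59(10), 2644–2656.

Dimarogonas, D. V., Frazzoli, E., and Johansson, K. H. (2012). Distributed event-triggered control for multi-agent systems. *IEEE Trans. Automat. Control*, 57(5), 1291–1297.

Garcia, E., Cao, Y., Yu, H., Antsaklis, P., and Casbeer, D. (2013). Decentralised event-triggered cooperative control with limited communication. *Int. J. Control*, 86(9), 1479–1488.

Kia, S. S., Cortés, J., and Martínez, S. (2015). Distributed event-triggered communication for dynamic average consensus in networked systems. *Automatica*, 59, 112–119.

Meister, D., Aurzada, F., Lifshits, M. A., and Allgöwer, F. (2023). Time- versus event-triggered consensus of a single-integrator multi-agent system. arXiv:2303.11097.

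Nowzari, C., and Cortés, J. (2016). Distributed event-triggered coordination for average consensus on weight-balanced digraphs. *Automatica*, 68, 237–244.

Nowzari, C., Garcia, E., and Cortés, J. (2019). Event-triggered communication and control of networked systems for multi-agent consensus. *Automatica*, 105, 1–27.

Scheres, K. J. A., Postoyan, R., and Heemels, W. P. M. H. (2024). Robustifying event-triggered control to measurement noise. *Automatica*, 159. arXiv:2209.00849.

Seyboth, G. S., Dimarogonas, D. V., and Johansson, K. H. (2013). Event-based broadcasting for multi-agent average consensus. *Automatica*, 49(1), 245–252.

Tabuada, P. (2007). Event-triggered real-time scheduling of stabilizing control tasks. *IEEE Trans. Automat. Control*, 52(9), 1680–1685.

Yi, X., Liu, K., Dimarogonas, D. V., and Johansson, K. H. (2019). Dynamic event-triggered and self-triggered control for multi-agent systems. *IEEE Trans. Automat. Control*, 64(8), 3300–3307.

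Yi, X., Lu, W., and Chen, T. (2014). Distributed event-triggered consensus for multi-agent systems with directed topologies. arXiv:1407.3075.
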